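# Cycling of a Quadratic Programming Decomposition Algorithm with More Than Two Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bencteux, Cancès, Hager and Le Bris proved a local convergence theorem for a decomposition algorithm that minimizes a separable quadratic over two orthonormal vectors, assuming nondegenerate global minimizers. We show that the theorem is false for the direct extension of their algorithm to three vectors. For three explicit diagonal matrices with nondegenerate minimizers, and with their stepsize restriction, there are starting points arbitrarily close to a minimizer whose iterates approach a cycle of two nonstationary points. For six vectors in $\mathbb R^8$, we construct matrices for which this cycling occurs from an open set of starting points, with or without the stepsize restriction. In both examples, every subproblem encountered has a unique solution up to signs. Such matrices are necessarily exceptional: for $2\le p<n$ vectors in $\mathbb R^n$ and matrices outside a proper algebraic set, the iterates converge, up to signs, to a stationary point from every start.

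**Key-words:** quadratic programming, orthogonality constraints, domain decomposition, block Gauss–Seidel iteration, cycling

## 1 Introduction

The multilevel method of [1] for electronic structure calculations alternates between minimizations on subdomains and a correction that couples the subdomains. As a first step towards a convergence theory, Bencteux, Cancès, Hager and Le Bris [2] analyzed a model with two vectors. Since applications involve many vectors, it is natural to ask whether their theorem depends on the number two. We show that it does.

Let $H_1,\dots,H_p$ be symmetric $n\times n$ matrices, $2\le p<n$, and consider

$$\min\ F(X):=\sum_{i=1}^p x_i^{\mathsf T}H_ix_i\quad\text{subject to}\quad X^{\mathsf T}X=I,\qquad X=(x_1,\dots,x_p).\tag{1}$$

A feasible $X$ is called a *frame*. Uniqueness and convergence are always understood up to the signs of the columns.

The *local update* $L_i$ replaces $x_i$ by a unit vector that minimizes $z^{\mathsf T}H_iz$ subject to orthogonality to the other columns. The *global step* rotates a frame within its span. For skew $p\times p$ matrices $S$, put

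$$Q(S)=(I+S)(I-S^2)^{-1/2},\qquad |S|^2=\sum_{i<j}S_{ij}^2 .$$

The gradient of $S\mapsto F(YQ(S))$ at $0$ is $-G(Y)$, where

$$G_{ij}(Y)=2\,y_i^{\mathsf T}(H_i-H_j)y_j .$$

> For $k=0,1,2,\dots$
>
> **Local step.** Apply $L_1,\dots,L_p$ to $X_k$ if $k$ is even, and $L_p,\dots,L_1$ if $k$ is odd. Call the result $Y_k$.
>
> **Global step.** Set $X_{k+1}=Y_kQ$, where $Q$ minimizes $F(Y_kQ)$ over either
> - $\{Q(S):|S|\le\rho\,|G(Y_k)|\}$, with $\rho>0$ fixed (*restricted rule*), or
> - all orthogonal matrices (*exact rule*).
>
> *Figure 1: The algorithm for $p$ vectors.*

For $p=2$, the restricted rule gives the algorithm analyzed in [2], and the exact rule is the variant reported there to work in practice. Multiplying all the $H_i$ by $\kappa>0$ has the same effect as multiplying $\rho$ by $\kappa$. Hence the examples below can be adapted to any $\rho$.

Let $\epsilon'$ be the second smallest distinct eigenvalue of $H$. In [2], a vector $a\ne0$ is *degenerate for $H$* if it is orthogonal to the $\epsilon'$-eigenspace and $a^{\mathsf T}(H-\epsilon'I)^{+}a=0$, where $+$ denotes the pseudoinverse. We call a frame *nondegenerate* if both of the following hold:

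- No $x_j$ is degenerate for any $H_i$ with $i\neq j$.
- For each $i$, all solutions of the subproblem $L_i$ have the same Lagrange multipliers, up to sign.

For $p=2$, the first condition is the definition in [2], and it implies the second. Theorem 1 of [2] states that if $p=2$ and all global minimizers are nondegenerate, then from any start near the solution set, a subsequence of the iterates tends to a stationary point. Our first result shows that $p=2$ cannot be replaced by $p=3$.

**Theorem 1.** *Use the restricted rule with $\rho=1$, and let*

$$H_1=\operatorname{diag}(0,1,2,2,2,2),\quad H_2=\operatorname{diag}(0,1,1,0,1,1),\quad H_3=\operatorname{diag}(2,2,2,0,1,2).$$

*All global minimizers of (1) are nondegenerate. Nevertheless, every neighborhood of the global minimizer $(e_1,e_2,e_4)$ contains a frame $X_0$ for which every subproblem encountered has a unique solution, while $X_{2k}$ and $X_{2k+1}$ converge to two nonstationary frames.*

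The starting points constructed for Theorem 1 are special, so one might still hope for convergence from almost every start. This also fails in general, even without the stepsize restriction.

**Theorem 2.** *For $p=6$ and $n=8$, there are matrices $H_i$ and a nonempty open set of frames $X_0$ with the following property. Under the exact rule, and under the restricted rule with any $\rho\ge1$, every subproblem encountered has a unique solution, $X_{2k}$ and $X_{2k+1}$ converge to two nonstationary frames, and $X_{k+1}-Y_k\to0$.*

No such example persists under all small perturbations of the matrices.

**Theorem 3.** *Let $2\le p<n$. If $(H_1,\dots,H_p)$ lies outside a certain proper algebraic set, then $X_k$ converges to a stationary point of (1) under either rule, from every starting frame, and for every choice of minimizers.*

The idea that exact block minimization can cycle through subproblems that become tied in the limit is due to Powell [7], whose examples are unconstrained. The convergence theorems in [5, 6] concern product constraints and use hypotheses such as having two blocks, convexity, or unique block minimizers. The constraints in (1) are not of product form. Closer to Figure 1 are the methods of [4, 9], which combine columnwise descent with a rotation. Their analysis imposes safeguards on each column update, which Figure 1 does not have.

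Section 2 linearizes the optimality conditions of the subproblems. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, respectively.

## 2 Optimality conditions

A frame $X$ is stationary for (1) if and only if

$$H_ix_i\in\operatorname{span}X\ \text{ for all } i,\qquad\text{and}\qquad G(X)=0.\tag{2}$$

The update $L_i$ computes a lowest eigenvector of the compression of $H_i$ to the orthogonal complement of the other columns. It does not use the old $x_i$. We call it *regular* if that eigenvalue is simple. An exact global step is *regular* if its minimizer is unique and has a positive definite Hessian.

By compactness and the implicit function theorem, regularity persists under small perturbations, and the output depends smoothly on the input. If a regular global step leaves $\bar Y$ unchanged, then for $Y$ near $\bar Y$ its solution is $Q(S)$ with $|S|\le C|G(Y)|$. Thus *the two rules coincide near $\bar Y$ when $\rho\ge C$.*

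To differentiate a regular step, complete its output to an orthonormal basis. A basis vector $f$ that is not a column is called *empty*. Set $H_f=H_i$ if $f$ is column $i$, and $H_f=0$ if $f$ is empty. Write $A_{df}=d^{\mathsf T}Af$. A pair of distinct basis vectors is *active*

- for $L_i$, if one is the new column $i$ and the other is empty;
- for the global step, if both are columns.

**Lemma 1.** *Suppose that the input columns $x$ of a regular step have velocities $\Omega x$, with $\Omega$ skew. Then the output has velocities given by a skew matrix $\Omega^+$ that agrees with $\Omega$ on inactive pairs and satisfies*

$$(\Delta\Omega^+)_{df}=(\Omega^+\Delta)_{df},\qquad \Delta=H_d-H_f,\tag{3}$$

*on active pairs $(d,f)$. Entries between two empty vectors play no role.*

*Proof.* The update $L_i$ does not change the other columns, so it preserves all entries that involve them. The global step does not change the projector $P$ onto the span. The velocity of $P$ is $\Omega P-P\Omega$, so the entries between columns and empty vectors are preserved. For an active pair, first-order optimality reads $d^{\mathsf T}\Delta f=0$. Differentiating gives (3). ∎

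## 3 Failure near a nondegenerate minimizer

We prove Theorem 1 in four steps. Let $A=\operatorname{span}(e_1,e_2,e_3)$ and $B=\operatorname{span}(e_4,e_5,e_6)$. We will have $x_1\in A$ and $x_3\in B$, while $x_2$ moves back and forth. It always arrives just in time to block the descent direction of the next column to be updated.

**Step 1. The global minimizers.** Since $H_i\succeq H_2=I-e_1e_1^{\mathsf T}-e_4e_4^{\mathsf T}$, we have $F\ge1$. Equality holds exactly when

$$e_1,e_4\in\operatorname{span}X,\qquad x_1\in\operatorname{span}(e_1,e_2),\qquad x_3\in\operatorname{span}(e_4,e_5).$$

Hence, up to signs, the minimizers are of three types:

(a) $x_1=e_1$, $x_3=e_4$, and $x_2$ is any unit vector orthogonal to both;

(b) $x_1\ne \pm e_1$, the pair $(x_1,x_2)$ spans the $(e_1,e_2)$-plane, and $x_3=e_4$;

(c) the same as (b), with $x_1,A$ exchanged with $x_3,B$.

At these frames every subproblem has a unique solution, except for $L_2$ in case (a). There every solution satisfies $H_2z=z$, so the multipliers are again unique.

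No vector is degenerate for $H_2$. A vector degenerate for $H_1$ must have nonzero components both along $e_1$ and outside the $(e_1,e_2)$-plane, which is true of none of the columns above. The same argument applies to $H_3$. Thus all the minimizers are nondegenerate.

**Step 2. Reduction to a map on the sphere in $\mathbb R^3$.** Identify each of $A$ and $B$ with $\mathbb R^3$, and put

$$D_1=\operatorname{diag}(0,1,2),\quad D_2=\operatorname{diag}(0,1,1),\quad q(w)=w^{\mathsf T}D_2w,\quad g(x)=(e_1^{\mathsf T}x)^2 .$$

If $x_1\in A$ and $x_3\in B$, then the compression in $L_2$ has eigenvalues $g(x_1),g(x_3),1,1$. When $g(x_1)\ne g(x_3)$, let $x$ be the column with the smaller value. The unique solution of $L_2$ lies in the same summand as $x$, and is

$$w(x)=\frac{(e_1^{\mathsf T}x)\,x-e_1}{\sqrt{1-g(x)}} .$$

Next, suppose that $Y$ is near $(e_1,e_2,e_4)$, with $y_1,y_2\in A$ and $y_3\in B$. Since $F$ is invariant under reflection of $B$, the function $F(YQ(S))$ is even in $(S_{13},S_{23})$. At $(e_1,e_2,e_4)$ its quadratic part is $4S_{13}^2+S_{23}^2$, so it is strictly convex in these two variables for nearby $Y$ and small $S$. The radius $|G(Y)|$ is small. Therefore the restricted step has $S_{13}=S_{23}=0$, and rotates only $y_1$ and $y_2$. The symmetric statement holds when $y_2\in B$.

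Fix a small $\vartheta>0$, and put

$$c=\cos\vartheta,\qquad s=\sin\vartheta,\qquad x^*=(c,s,0),\qquad w^*=w(x^*)=(-s,c,0).$$

Suppose that $x_2$ has just moved to $w=w(x)$, where $x$ is close to $x^*$. Three operations occur before the next $L_2$.

1. The column $x$ is replaced by the lowest eigenvector $x'$ of $D_1$ on $w^\perp$. The eigenvalue is near $s^2$, and all competing eigenvalues, in either summand, are near $2$. From $(D_1-\lambda I)x'=\mu w$, the third components satisfy $x'^{(3)}=\beta w^{(3)}$, with $\beta$ near $cs/(2-s^2)>0$.

2. The global step replaces $(x',w)$ by $(x'+\zeta w,\ w-\zeta x')/\sqrt{1+\zeta^2}$. Since $D_1=D_2+e_3e_3^{\mathsf T}$, the objective is a constant plus $(w^{(3)})^2(\beta+\zeta)^2/(1+\zeta^2)$. On the short interval $|\zeta|\le2\beta(w^{(3)})^2$, the unique minimizer is the left endpoint, $\zeta=-2x'^{(3)}w^{(3)}$. Call the new second vector $w'$.

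3. The first vector is replaced by the lowest eigenvector $Tx$ of $D_1$ on $w'^\perp$.

The outer column in the other summand does not change. The map $T$ is smooth near $x^*$, commutes with $e_3\mapsto-e_3$, and fixes all nearby points with $x^{(3)}=0$.

**Step 3. The value of $g$ increases.** If $x=x^*+te_3+O(t^2)$, then Step 2 gives, with $r=c^2/(1+c^2)$,

$$w,\,w'=w^*+\tfrac cs\,te_3+O(t^2),\qquad x',\,Tx=x^*+rte_3+O(t^2),\qquad \zeta=-2r\tfrac cs\,t^2+O(t^3).$$

Since $x^{*\mathsf T}D_2w^*=cs$ and $q(w)=g(x)$,

$$q(w')-g(x)=4rc^2t^2+O(t^3).$$

The compression of $D_2$ to $(Tx)^\perp$ has eigenvalues $g(Tx)$ and $1$. Hence

$$q(w')-g(Tx)=\bigl(1-g(Tx)\bigr)\sin^2\angle\bigl(w',w(Tx)\bigr)=c^2(1-r)^2t^2+O(t^3).$$

Subtracting,

$$g(Tx)-g(x)=c^2\bigl[4r-(1-r)^2\bigr]t^2+O(t^3).\tag{4}$$

The bracket is positive because $r$ is near $1/2$.

The derivative of $T$ at $x^*$ has eigenvalues $1$ and $r$. By the strong stable manifold theorem [8], a smooth local diffeomorphism of a surface with these eigenvalues has a smooth, locally invariant curve tangent to the $r$-eigenvector. Write this curve as $\gamma(t)=x^*+te_3+O(t^2)$. Then $T\gamma(t)=\gamma(\tau(t))$, where $\tau(t)=rt+O(t^2)$.

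By (4), $(g\circ\gamma)'(0)=0$ and $(g\circ\gamma)''(0)<0$. For small $t>0$, therefore, $g\circ\gamma$ is strictly decreasing, $\tau$ is strictly increasing, and $0<\tau(t)<t$.

**Step 4. Two interlacing orbits.** Choose a small $t_0>0$. Put $t_A=\tau(t_0)$, choose $t_B\in(t_A,t_0)$, and let $a_k=T^k\gamma(t_A)$ and $b_k=T^k\gamma(t_B)$. Since $\tau(t_B)<t_A<t_B$,

$$g(b_k)<g(a_k)<g(b_{k+1})\qquad\text{for all }k\ge0.\tag{5}$$

Start with $x_1=a_0\in A$ and $x_3=b_0\in B$. Let $x_2\in A$ be the vector $w'$ associated with $\gamma(t_0)$ in Step 2, so that the first $L_1$ changes nothing.

By (5) and induction, iteration $2k$ moves $x_2$ to $B$, after which $b_k$ becomes $b_{k+1}$. Iteration $2k+1$ moves $x_2$ to $A$, after which $a_k$ becomes $a_{k+1}$. Every subproblem has a unique solution. With subscripts indicating the summand,

$$X_{2k}\to(x_A^*,w_A^*,x_B^*),\qquad X_{2k+1}\to(x_A^*,w_B^*,x_B^*).$$

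Since $D_1x^*=s^2x^*+cs\,w^*$, the first limit violates (2) in column 3, and the second violates it in column 1. Choosing $\vartheta$ and then $t_0$ small puts $X_0$ as close to $(e_1,e_2,e_4)$ as desired. ∎

## 4 Failure on an open set

An update that is nearly tied amplifies errors by the reciprocal of a vanishing eigenvalue gap. To control this, we use two moving columns, $x_3$ and $x_4$. Each immediately fills the position that the other has left, which turns the dangerous error into a rotation within the span. The global step then removes it. The columns $x_2$ and $x_5$ are the ones being blocked, while $x_1$ and $x_6$ converge slowly and decide the near ties. The proof of Theorem 2 has six steps.

**Step 1. The matrices.** Write $\mathbb R^8=E\oplus C$, with orthonormal bases $(a,u,b,v)$ of $E$ and $(e_1,e_2,e_3,e_4)$ of $C$. Let

$$M=\begin{pmatrix}0&\mu\\ \mu&1\end{pmatrix},\quad N=\begin{pmatrix}1&\mu\\ \mu&0\end{pmatrix},\quad J=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad \tilde M=JMJ,\quad \tilde N=JNJ .$$

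All six matrices preserve $E$ and $C$. The last three are as follows.

| | on $E$ | on $C$ |
|---|---|---|
| $H_4$ | $N\oplus\tilde N$ | $\operatorname{diag}(1,-1,0,1)$ |
| $H_5$ | $\tilde M\oplus M$ | $KI$ |
| $H_6$ | $KI$ | $\begin{pmatrix}m&\nu\\ \nu&0\end{pmatrix}\oplus\begin{pmatrix}m&-1\\-1&1\end{pmatrix}$ |

Let $R$ exchange $a\leftrightarrow b$, $u\leftrightarrow v$ and $e_1\leftrightarrow e_2$, and fix $e_3,e_4$. Set $H_{7-i}=RH_iR$. We take $\nu=0.99$. We then choose $\mu>0$ small, $m\ge3$ large and $K\ge3$ large, in that order.

Every $H_i$ commutes with the skew matrix $\Sigma$ that equals $\begin{pmatrix}0&J\\-J&0\end{pmatrix}$ on $E$ and vanishes on $C$. So the algorithm commutes with the rotations $\exp(t\Sigma)$. Up to such a rotation, the limits will be

$$X^{\rm even}=(e_1,a,e_3,u,b,e_2),\qquad X^{\rm odd}=(e_1,a,v,e_3,b,e_2).$$

They are not stationary, because $H_5b=\mu v\notin\operatorname{span}X^{\rm even}$ and $H_2a=\mu u\notin\operatorname{span}X^{\rm odd}$.

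To *mirror* a frame means to apply $R$ and reverse the order of the columns. This exchanges the two frames above. A *state* is an orthonormal 5-tuple $(x_1,x_2,x_4,x_5,x_6)$. Let $\Psi$ be the map on states that applies

$$L_3,\ L_4,\ L_5,\ L_6,\ \text{the exact global step},\ L_6,\ L_5,$$

and then discards $x_4$ and mirrors. After the initial $L_1,L_2$, the algorithm is the iteration of $\Psi$, with every second state mirrored.

**Step 2. Regularity.** We show that $L_5$, $L_6$ and the global step are regular at $X^{\rm odd}$ and leave it unchanged. The compression in $L_5$ is $\operatorname{diag}(0,\frac12-\mu,K)$ in the basis $(b,u,e_4)$. The compression in $L_6$ is $\operatorname{diag}(0,1,K)$ in the basis $(e_2,e_4,u)$.

For the global step, first let $\mu=0$ and $m=K=3$. Add

$$2(e_1e_1^{\mathsf T}+e_2e_2^{\mathsf T})-\nu(e_1e_2^{\mathsf T}+e_2e_1^{\mathsf T})$$

to every $H_i$, and subtract $2I$ from $H_1$ and $H_6$. On frames spanning $V=\operatorname{span}X^{\rm odd}$, this changes $F$ by a constant. The six compressions to $V$ become positive semidefinite, with kernels spanned respectively by

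$$\{e_1\},\quad\{a,\,b+v\},\quad\{v,\,e_3\},\quad\{e_3,\,b-v\},\quad\{b\},\quad\{e_2\}.$$

The only frame with columns in these kernels is $X^{\rm odd}$. Indeed, orthogonality to $x_5=b$ determines $x_2$ and $x_4$, and then $x_3$ is determined. The same argument shows that no nonzero tangent vector has all its columns in these kernels. So the minimizer is unique and its Hessian is positive definite.

Since $G(X^{\rm odd})=0$ for every $\mu$, this remains true for small $\mu$. Increasing $m$ or $K$ adds to each $H_i$ a positive semidefinite matrix that annihilates column $i$ of $X^{\rm odd}$. Hence it remains true for all $m,K\ge3$.

**Step 3. The dynamics in $C$.** Call a state near $(e_1,a,u,b,e_2)$ *split* if $x_2,x_4,x_5\in E$ and $x_1,x_6\in C$. Write $c_1=x_1$ and $c_2=x_6$. Suppose for now that $L_3$ selects a vector in $E$ and $L_4$ selects one in $C$. By Step 2 and invariance under reflection of $C$, every column then stays in its summand until the end of $\Psi$, and the two summands evolve independently.

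This defines a smooth map $\Psi_C$ on pairs $(c_1,c_2)$ near its fixed point $(e_1,e_2)$. Write $c_j=\exp(\Omega)e_j$ with $\Omega_{43}=0$, and use the five coordinates

$$\phi=\Omega_{21},\qquad\theta_j=\Omega_{3j},\qquad\xi_j=\Omega_{4j}\qquad(j=1,2).$$

By Lemma 1, to first order, $L_6$ sets $\xi_2=\theta_2+\nu\xi_1$. The global step sets $\phi=0$ and solves

$$(m+1)\theta_1-\nu\theta_2=\xi_1,\qquad (m-1)\theta_2-\nu\theta_1=\xi_2 .$$

Mirroring exchanges the indices. As $m\to\infty$, the derivative of $\Psi_C$ in the variables $(\phi,m\theta,\xi)$ therefore tends to the rank-one map

$$\phi^+=0,\qquad m\theta^+=\xi^+=(\nu\xi_1,\ \xi_1).$$

Its nonzero eigenvalue is $\nu$. Fix $m$ so large that the derivative has a simple eigenvalue $r\in(0.985,0.995)$, with an eigenvector satisfying $0<\theta_1<\theta_2$, and all other eigenvalues have modulus less than $1/2$.

Change linearly to coordinates $\mathbf c=(\sigma,\mathbf d)$, where $\sigma$ is the component along this eigenvector and $\mathbf d$ lies in the complementary invariant subspace. For a suitable norm,

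$$\sigma^+=r\sigma+O(|\mathbf c|^2),\qquad |\mathbf d^+|\le\tfrac12|\mathbf d|+O(|\mathbf c|^2).\tag{6}$$

From now on, $\mathbf c$ lies in the cone $0<\sigma<\sigma_0$, $|\mathbf d|<\varepsilon\sigma$. Here $\varepsilon$ is fixed so small that $\theta_2^2-\theta_1^2$ is at least a positive multiple of $\sigma^2$. The number $\sigma_0$ will be chosen last.

On the plane $C\cap\{c_1,c_2\}^\perp$, the compressions of $H_3$ and $H_4$ differ by $O(\sigma^2)$. Their upper eigenvalues are near $1$. Their lower eigenvalues are, respectively,

$$\theta_2^2-\theta_1^2+O(\sigma^3)>0\qquad\text{and}\qquad\theta_1^2-\theta_2^2+O(\sigma^3)<0.\tag{7}$$

Call a split state with $(x_2,x_4,x_5)=(a,u,b)$ and $\mathbf c$ in the cone a *base state*. We have $v^{\mathsf T}H_3v=u^{\mathsf T}H_4u=0$. So at a base state, $L_3$ does select $v\in E$, and $L_4$ does select a vector in $C$. Both eigenvalue gaps are at least a positive multiple of $\sigma^2$.

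**Step 4. The dynamics in $E$.** The triple $(a,u,b)$ is fixed by the $E$-part of $\Psi$. Since $\Sigma_{uv}\ne0$, nearby triples in $E$ can be written as $\exp(t\Sigma)\exp(\Omega)(a,u,b)$ with $\Omega_{uv}=0$. Let $\mathbf e$ consist of the other five entries of $\Omega$.

The pair $(u,v)$ is never active. At $\mu=0$, equation (3) shows that $L_5$ sets $\Omega_{ub}=\Omega_{ab}$, and that the global step solves

$$\Omega_{bv}=0,\qquad 2\Omega_{ab}=\Omega_{av}+\Omega_{ub},\qquad 2\Omega_{av}=\Omega_{ab}.$$

Thus $\Omega_{ab}$ is multiplied by $2/3$, and $\Omega_{av},\Omega_{ub}$ become multiples of it. The entry $\Omega_{au}$ is unchanged, but mirroring turns it into $\Omega_{bv}$, which is annihilated in the next application of $\Psi$.

The spectral radius is therefore $2/3$. This calculation does not involve $m$ or $K$. For small $\mu>0$, we can choose a norm $|\mathbf e|$ in which the derivative has norm at most $3/4$.

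**Step 5. Perturbations that mix $E$ and $C$.** At a base state, complete $c_1,c_2$ to a basis $(c_1,c_2,w,h)$ of $C$, where $w$ and $h$ are the lower and upper eigenvectors of the compressed $H_3$. A mixing perturbation is described by the entries

$$W_{df}=\Omega_{df},\qquad d\in\{a,u,b,v\},\quad f\in\{c_1,c_2,w,h\}.$$

We omit $W_{vw}$ and $W_{vh}$, since $v,w,h$ are not columns of the state. Let $\widehat W$ be the skew matrix with the remaining fourteen entries. Applying $\exp(t\Sigma)\exp(\widehat W)$ to the split state with coordinates $(\mathbf c,\mathbf e)$ gives smooth local coordinates $(t,\mathbf c,\mathbf e,W)$ on the 25-dimensional manifold of states.

Because the $H_i$ preserve $E$ and $C$, the equations (3) for $W$ are decoupled from those of Steps 3 and 4. They read

$$\sum_{d'}\Delta_{dd'}W_{d'f}=\sum_{f'}W_{df'}\Delta_{f'f},\qquad\Delta=H_d-H_f.\tag{8}$$

For each row $d$, define

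$$\langle d\rangle=\sigma\bigl(|W_{dc_1}|+|W_{dc_2}|\bigr),\qquad [d]=\langle d\rangle+|W_{dw}|+|W_{dh}| .$$

For the input perturbation and a parameter $0<\delta<1$, put

$$\alpha=[a]+\langle u\rangle,\quad\beta=[b]+\langle v\rangle,\quad\gamma=|W_{uw}|+|W_{uh}|,\quad\|W\|_\sigma=\alpha+\delta\beta+\delta^2\gamma .$$

**Lemma 2.** *There are $\delta$, $K$ and $\sigma_0$ such that, at every base state, the derivative of $\Psi$ satisfies $\|W^+\|_\sigma\le\frac34\|W\|_\sigma$.*

*Proof.* The constants in $\lesssim$ and $O(\cdot)$ are independent of $K$, $\sigma$ and $\delta$. Let $\eta=K^{-1}+\sigma$.

As the steps proceed, $(c_1,c_2,w,h)$ denotes the current basis of $C$, with $w=x_4$ from $L_4$ onwards. This basis stays within $O(\sigma)$ of $(e_1,\dots,e_4)$ and does not depend on $K$. The basis of $E$ does not move.

*The update $L_3$.* The active entries are $W_{vw}$ and $W_{vh}$. We have $H_3v=\mu b$ and $(H_3)_{wh}=0$, and the other off-diagonal entries of $H_3$ on $C$ are $O(\sigma)$. So (7) and (8) give

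$$|W_{vw}|\lesssim\beta/\sigma^2,\qquad|W_{vh}|\lesssim\beta .$$

*The update $L_4$.* By Step 3, the pair $(w,h)$ turns through an angle $O(\sigma^2)$, so these two bounds persist. The entry $W_{uh}$ becomes irrelevant, and $W_{uw}$ is active. Since $H_4u=\mu a$ and $(H_4)_{wh}=0$, equations (7) and (8) give

$$\langle u\rangle+\sigma^2|W_{uw}|\lesssim\alpha.\tag{9}$$

*The update $L_5$.* The only active entry satisfies

$$KW_{bh}=\mu W_{vh}.\tag{10}$$

*The update $L_6$.* The pair $(c_2,h)$ turns through an angle $O(\sigma)$. The only active entry satisfies

$$\bigl(K-(H_6)_{c_2c_2}\bigr)W_{uc_2}=(H_6)_{c_1c_2}W_{uc_1}+(H_6)_{wc_2}W_{uw}.$$

Since $(H_6)_{wc_2}=O(\sigma)$, (9) persists. At this point we also have

$$|W_{ah}|\lesssim\alpha,\qquad |W_{bh}|+|W_{vh}|\lesssim\beta.\tag{11}$$

*The global step.* The triple $(c_1,c_2,w)$ turns by $O(\sigma)$, which preserves (9) and (11). The active entries are those in rows $a,b,v$ and columns $c_1,c_2,w$. In particular, the large entry $W_{vw}$ is overwritten. For the new values, put

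$$U=\langle a\rangle+\langle b\rangle+\langle v\rangle,\qquad Z=|W_{aw}|+|W_{bw}|+|W_{vw}| .$$

In (8) with $f=c_j$, the terms containing $K$ combine to $-KW_{dc_j}$ if $d=v$, and to $-2KW_{dc_j}$ if $d=a,b$. All other coefficients are bounded. Multiplying by $\sigma$ and using (9) and (11),

$$KU\lesssim U+Z+\alpha+\beta .$$

In (8) with $f=w$, the large entry $W_{uw}$ does not appear, because

$$(H_2-H_4)_{au}=\mu-\mu=0,\qquad(H_5-H_4)_{bu}=(H_3-H_4)_{vu}=0 .$$

The coefficient matrix of $(W_{aw},W_{bw},W_{vw})$ has bounded off-diagonal entries, and its diagonal is

$$-K+O(1),\qquad-K+O(1),\qquad-\tfrac12+\mu+O(\sigma).$$

Its inverse is thus bounded for large $K$ and small $\sigma$. The remaining coefficients $\Delta_{f'w}$, $f'\ne w$, are $O(\sigma)$. Hence $Z\lesssim U+\sigma(\alpha+\beta)$. For large $K$, the two inequalities give

$$U+Z\lesssim\eta(\alpha+\beta).$$

*The final $L_6$ and $L_5$.* These turn $(c_2,h)$ by $O(\sigma)$, preserve (9), and impose (10). We end with

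$$[b]+\langle v\rangle\lesssim\eta(\alpha+\beta),\qquad[a]+\langle u\rangle\lesssim\alpha+\eta(\alpha+\beta),\qquad|W_{vw}|+|W_{vh}|\lesssim\alpha+\beta .$$

Discarding $x_4$ removes $W_{uw}$. Passing to the basis $(w,h)$ of the new state changes the three left sides by bounded factors. After mirroring, they are $\alpha^+$, $\beta^+$ and $\gamma^+$. Since $\alpha+\beta\le\|W\|_\sigma/\delta$,

$$\|W^+\|_\sigma\lesssim(\eta/\delta+\delta)\,\|W\|_\sigma .$$

Choose $\delta$ small, and then $K$ large and $\sigma_0$ small. ∎

**Step 6. An invariant open set.** The matrices are now fixed, and constants may depend on them. Let $\mathbf o=(\mathbf e,W)$, so that base states have $\mathbf o=0$.

The first and second derivatives of a simple eigenvector are bounded by constant multiples of the inverse gap and its square. Only $L_3$ and $L_4$ have small gaps, both of order $\sigma^2$. A perturbation $\mathbf o$ changes the input of $L_4$ by $O(\sigma^{-2}|\mathbf o|)$. Consequently, all steps remain regular when $|\mathbf o|$ is at most a small multiple of $\sigma^4$. In that region, the first two derivatives of $\Psi$ with respect to $\mathbf o$ are $O(\sigma^{-4})$ and $O(\sigma^{-8})$.

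Let $\mathcal U$ be the open set of states defined by

$$0<\sigma<\sigma_0,\qquad|\mathbf d|<\varepsilon\sigma,\qquad|\mathbf e|+\|W\|_\sigma<\sigma^{11},$$

with $t$ arbitrary. On $\mathcal U$ we have $|\mathbf o|=O(\sigma^{10})$. Taylor's theorem, Step 4 and Lemma 2 give

$$\mathbf c^+=\Psi_C(\mathbf c)+O(\sigma^6),\qquad t^+=-t+O(\sigma^6),\qquad|\mathbf e^+|+\|W^+\|_\sigma\le\tfrac34\sigma^{11}+O(\sigma^{12}).$$

The sign of $t$ changes because $R\Sigma R=-\Sigma$.

By (6), for small $\sigma_0$ we have $0.98\,\sigma\le\sigma^+\le0.999\,\sigma$ and $|\mathbf d^+|<\varepsilon\sigma^+$. Moreover, $\|\cdot\|_{\sigma^+}\le\|\cdot\|_\sigma$ and $0.98^{11}>0.8$. Therefore $\Psi(\mathcal U)\subset\mathcal U$. Along each orbit, $\sigma\to0$ geometrically and the increments of $(-1)^kt_k$ are summable. Hence, for some $t_\infty$,

$$X_{2k}\to\exp(t_\infty\Sigma)X^{\rm even},\qquad X_{2k+1}\to\exp(t_\infty\Sigma)X^{\rm odd},\qquad X_{k+1}-Y_k\to0 .$$

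Take a late even iterate of one such orbit. The next updates $L_1,L_2$ are regular and lead to a state in $\mathcal U$. The same is then true for all nearby frames, and these form the required open set of starting points.

By Step 2 and Section 2, the restricted rule produces the same iterates whenever $\rho$ exceeds a fixed constant. Scaling the matrices makes this true for all $\rho\ge1$. ∎

**Remark 1.** Like the theorem of [2], Theorem 2 concerns the iterates. The temporary frame between $L_3$ and $L_4$ tends to a rotation of $(e_1,a,v,u,b,e_2)$, which is stationary. It is not a local minimizer, since turning $v$ towards $e_3$ gives nonstationary frames with the same objective value. In Theorem 1, even the temporary frames have no stationary cluster point.

## 5 Convergence for generic matrices

We prove Theorem 3 by counting dimensions. We use the following standard facts about semialgebraic sets [3]:

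- Projections do not increase dimension, and the dimension of a family is at most that of its base plus the largest dimension of a fiber.
- A set with empty interior lies in a proper algebraic set.
- A family of nonempty sets over an open set has a $C^1$ selection on some ball.

**Step 1. A limiting sweep.** We first use the descent argument of [2]. The trial step $S=\delta G(Y_k)$, with a fixed small $\delta>0$, gives

$$F(X_{k+1})\le F(Y_k)-\tfrac\delta2|G(Y_k)|^2 .$$

Since $F(Y_k)\le F(X_k)$, the objective values converge and $G(Y_k)\to0$. Under the restricted rule, $X_{k+1}-Y_k\to0$. Under the exact rule, $G(X_{k+1})=0$. In both cases $G(X_k)\to0$.

Let $(X,Y)$ be a cluster point of $(X_{2k},Y_{2k})$. Then

$$G(X)=G(Y)=0.\tag{12}$$

Put $V_i=\{y_1,\dots,y_{i-1},x_{i+1},\dots,x_p\}^\perp$. This space has dimension $q+1$, where $q=n-p$. The lowest eigenvalue of a compression is continuous, and the decrease in each update tends to zero. Therefore

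$$x_i\text{ and }y_i\text{ are eigenvectors of the compression of }H_i\text{ to }V_i,\text{ with the same eigenvalue.}\tag{13}$$

Let $\mathcal I=\{i:y_i\ne\pm x_i\}$. If $\mathcal I$ is empty, then (12) and (13) give (2), so $X$ is stationary.

**Step 2. Generically, $\mathcal I$ is empty.** Fix $\mathcal I\neq\emptyset$. The possible pairs $(X,Y)$ form a semialgebraic set of dimension at most

$$D=pq+\tbinom p2+|\mathcal I|\,q .$$

For a fixed pair, (13) imposes $q$ independent linear conditions on $H_i$ if $i\notin\mathcal I$, and $2q$ if $i\in\mathcal I$. These involve only the compression of $H_i$ to $V_i$.

Let $l=\min(\max\mathcal I,\,p-1)$. We claim that the $\binom p2+1$ linear functionals $G_{ij}(X)$, $i<j$, and $G_{lp}(Y)$ are independent on the space of tuples whose compressions all vanish. A combination of them, with coefficients $\omega_{ij}=-\omega_{ji}$ and $\omega'$, equals $\sum_i\operatorname{tr}(T_iH_i)$, where

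$$T_i=\sum_{j\neq i}\omega_{ij}(x_ix_j^{\mathsf T}+x_jx_i^{\mathsf T})+\omega'(\delta_{il}-\delta_{ip})(y_ly_p^{\mathsf T}+y_py_l^{\mathsf T}).$$

If the combination vanishes on that space, then $T_i$ annihilates $V_i^\perp$. For $i<j$ and $i\ne l$, this gives $0=T_ix_j=\omega_{ij}x_i$. There are now two cases.

- If $p\notin\mathcal I$, then $l\in\mathcal I$ and $0=T_lx_p=\omega_{lp}x_l\pm\omega'y_l$.
- If $p\in\mathcal I$, then $l=p-1$ and $0=-T_py_l=\omega_{lp}(x_l^{\mathsf T}y_l)x_p+\omega'y_p$.

In each case the two vectors are linearly independent, so $\omega'=0$. Then $T_lx_j=0$ gives $\omega_{lj}=0$ for $j>l$, which proves the claim.

Thus (12) and (13) impose at least $D+1$ independent linear conditions on $H=(H_1,\dots,H_p)$, while $(X,Y)$ varies in dimension at most $D$. The tuples $H$ that admit such a pair form a set of positive codimension. Outside the union of these sets over $\mathcal I$, every cluster point of $X_{2k}$ is stationary. Reversing the column order handles $X_{2k+1}$.

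**Step 3. Convergence of the whole sequence.** Suppose that an open set of tuples $H$ each admitted two stationary frames with the same objective value that differ by more than signs. On some ball, select such frames $X(H)$ and $X'(H)$ as $C^1$ functions. Differentiate the equality of their objective values with respect to $H_i$. By stationarity, this gives $x_ix_i^{\mathsf T}=x_i'x_i'^{\mathsf T}$ for every $i$, a contradiction.

Outside another proper algebraic set, therefore, distinct stationary frames have distinct objective values. All cluster points of $X_k$ are stationary and have the same value, so they coincide up to signs. ∎

## 6 Conclusions

For the algorithm of Figure 1, the local convergence theorem of [2] fails with three vectors, even for diagonal matrices. With six vectors, the iterates can cycle from an open set of starting points. No rule for choosing among minimizers can repair either example, since ties occur only in the limit. On the other hand, convergence holds from every start for generic matrices.

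We do not know whether three vectors suffice for failure on an open set. Our results also make no claim about the full method of [1], whose constraints and steps are more elaborate. They do show that a theory covering many vectors will need an assumption or safeguard beyond the nondegeneracy that suffices for two.
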